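\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\tD}{\widetilde{D}}

\title{Adversarial examples from computational constraints\\ in Lipschitz generative models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can computational constraints force adversarial examples when each class is as well concentrated as a Gaussian? Bubeck, Price and Razenshteyn gave a task in $\R^d$ that admits a classifier robust to perturbations of size almost $\sqrt{\log d}$, but needs $2^{d^{\Omega(1)}}$ statistical queries to learn robustly. Later cryptographic tasks reach size $\Omega(\sqrt d)$. In all these examples each class breaks into isolated clusters.

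We construct a hard task in which each class has identity covariance and is a $(1+\eta)$-Lipschitz image of a standard Gaussian, for any fixed $\eta>0$. A single sample determines a classifier robust to perturbations of size $\Omega(\sqrt d)$. With one extra coordinate the task becomes linearly separable, yet resisting arbitrarily small perturbations takes $2^{\Omega(d)}$ statistical queries, even at precision $2^{-\Omega(d)}$. With a larger Lipschitz constant, still independent of $d$, the perturbation size rises to $(1/\sqrt2-\eta)\sqrt d$. The constants $1$ and $1/\sqrt2$ are optimal for isotropic classes, and so is the order of the exponent. We also show that polynomially many samples suffice for all such generative tasks, whatever the size of the generator.
\end{abstract}

\section{Introduction}

In binary classification one sees samples from two distributions $D_0,D_1$ on $\R^d$ and looks for a function $f$ that takes the value $i$ on most of $D_i$. In robust classification the answer must also survive a perturbation of the input, so the quantity to make small is
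\[
\Prb_{X\sim D_i}\big(f(X+z)\ne i \text{ for some } z \text{ with } \|z\|\le\eps\big).
\]
Trained networks often do well at the first problem and badly at the second \cite{Sze14}.

Bubeck, Price and Razenshteyn \cite{BPR18} proposed that the cause may be computational: a robust classifier can exist, be determined by little data, and still be intractable to find. Their main theorem exhibits such a task in the statistical query (SQ) model. Its samples have norm $O(\sqrt d)$, and $O(d)$ of them determine a classifier with robustness radius up to $\log^{1/2-\eta}d$. An SQ learner needs $2^{d^{\Omega(1)}}$ queries to obtain even a tiny radius. They left three questions:
\begin{enumerate}
\item Does the phenomenon occur for natural distributions?
\item Does it extend beyond the SQ model?
\item How large can the robustness radius be?
\end{enumerate}
The follow-up papers \cite{BLPR18,DNV19,BRST21} address the last two. We take up the first, which \cite{BPR18} ranks as the most important. We read ``natural'' through a standard model from this literature \cite{FFF18,BPR18}: each class is the image of a Gaussian vector under a Lipschitz map. When the Lipschitz constant does not depend on $d$, this is a strong restriction. Such a class inherits Gaussian concentration and isoperimetry, so it cannot be split into distant clusters.

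Our primary result is that robust learning is exponentially hard in this model, at every Lipschitz constant above the minimum possible value and with a radius of the largest possible order. Our secondary result is that, at this scale, all tasks in the model are robustly learnable from polynomially many samples, and from $2^{O(d)}$ queries. The model therefore has polynomial sample complexity and SQ complexity $2^{\Theta(d)}$.

Section~\ref{sec:related} compares these statements with earlier work, Section~\ref{sec:sq} gives the main theorem informally, and Section~\ref{sec:overview} outlines the proofs. The secondary result is in Section~\ref{sec:upper} and the primary one in Section~\ref{sec:lower}.

\subsection{Related work on adversarial examples}\label{sec:related}

The task of \cite{BPR18} hides a product of ``parallel pancakes'' \cite{DKS17} in a random subspace. Each class consists of thin slabs, with mass $e^{-\Omega(m)}$ between them, where $m$ is the number of matched Gaussian moments. By isoperimetry, any generator of such a class has Lipschitz constant $e^{\Omega(m)}$. Bruna, Regev, Song and Tang \cite{BRST21} showed that a variant of the pancakes is hard under lattice assumptions. Moment-matching mixtures with more widely separated components appear in \cite{DKPZ23}.

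Bubeck, Lee, Price and Razenshteyn \cite{BLPR18} reached radius $\Omega(\sqrt d)$ using pseudorandom generators. Degwekar, Nakkiran and Vaikuntanathan \cite{DNV19} obtained this radius from any one-way function, with an efficiently computable robust classifier, by encoding a pseudorandom function with an error-correcting code. They also used two cosets of a linear code as the two classes, an idea we borrow. Encoding a parity in their manner easily gives a $2^{\Omega(d)}$ SQ bound at radius $\Omega(\sqrt d)$. All these tasks are discrete, however. A class spread over the words of a good code splits into two halves at distance $\Omega(\sqrt d)$, so it is far from every class with an $O(1)$-Lipschitz generator. What is new here is that the same radius and exponent can be attained with such generators.

Fawzi, Fawzi and Fawzi \cite{FFF18} showed that if one $L$-Lipschitz generator produces both classes, no classifier is robust beyond radius $O(L)$. We use one generator per class, so the data is a mixture of two isoperimetric distributions, as allowed in the law of robustness of Bubeck and Sellke \cite{BS21}.

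The closest work on generative models is by Chen, Li, Li and Meka \cite{CLLM22}. They place a local pseudorandom generator behind a Gaussian seed to fool efficient discriminators, and we use this idea too. Their theorem is conditional, concerns distribution learning, and gives no dimension-free Lipschitz bound. Chen, Li and Li \cite{CLL22} prove a superpolynomial SQ bound for learning shallow generators with polynomially bounded weights in total variation.

\subsection{The SQ model}\label{sec:sq}

An SQ algorithm \cite{Kearns98} does not see samples. It names functions $h:\R^d\to[0,1]$ and receives their means under each class, up to an adversarial error $\tau$ called the precision. This covers moment methods and gradient descent with approximate population gradients, and it allows unconditional lower bounds.

\begin{theorem}[informal]
For all $\eta,\eps>0$ there is a task in which each class is a $(1+\eta)$-Lipschitz image of a standard Gaussian and, apart from one constant coordinate, matches $\Omega(d)$ moments of $N(0,I_d)$. The task is
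\begin{itemize}
\item learnable non-robustly in polynomial time, by a linear classifier;
\item robustly learnable from one sample, with radius $\Omega(\sqrt d)$;
\item not learnable with radius $\eps$ from $2^{cd}$ queries of precision $2^{-cd}$, for some $c=c(\eta)>0$.
\end{itemize}
With a Lipschitz constant $L(\eta)$ in place of $1+\eta$, the radius can be $(1/\sqrt2-\eta)\sqrt d$.
\end{theorem}

Under a standard assumption on noisy $3$-XOR, the same tasks are hard for all polynomial-time learners (Theorem~\ref{thm:crypto}). Their robust classifiers take exponential time to evaluate. A variant keeps the Lipschitz constant and the radius, has a polynomial-time robust classifier, and needs $d^{\Omega(\log d)}$ queries (Theorem~\ref{thm:efficient}). We do not obtain hardness from one-way functions alone, as \cite{DNV19} do for discrete classes.

\subsection{Overview of proofs}\label{sec:overview}

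For the secondary result, a Lipschitz generator is within $\zeta\sqrt d$ of a polynomial map of constant degree in $L^2$. This gives a cover of size $2^{\mathrm{poly}(d)}$ with no assumption on the architecture.

For the primary result, the two classes must be far apart, yet each must be traversable by small steps. Cosets of a code with a \emph{sparse generator matrix} have both properties. Flipping a message bit changes $O(1)$ code bits, while two random cosets of a low-rate code are far apart. If the matrix is random, the code bits are also $\Omega(d)$-wise independent \cite{Gal63,MST06}.

We then make the construction continuous. Message bits become clipped Gaussians, and the resulting soft code bits select one-dimensional densities whose average is Gaussian. We sample these densities by monotone transport. If they differ from the Gaussian by a small, rapid oscillation, each transport map is close to the identity and the generator is $(1+\eta)$-Lipschitz. If they are nearly supported on short intervals, we get the optimal radius. In both cases the output is exactly a noisy codeword passed through a memoryless channel, and the SQ bound follows from Parseval's identity, in the spirit of \cite{Blum94}.

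\section{Definitions}

The norm $\|\cdot\|$ is Euclidean. We write $\gamma_d=N(0,I_d)$, and $G$ and $\Phi$ for the density and distribution function of $\gamma_1$. A distribution is \emph{isotropic} if it has mean zero and identity covariance. Unless stated otherwise, implied constants may depend on fixed parameters such as $\eta$ and $L$, but not on $d$. \emph{With overwhelming probability} means with probability $1-e^{-\Omega(d)}$.

\begin{definition}
The $\eps$-robust error of $f:\R^d\to\{0,1\}$ on class $i$ is the probability displayed in the introduction. The classifier is $(\eps,\delta)$-robust for $(D_0,D_1)$ if both errors are at most $\delta$. Its mean $\eps$-robust error is the average of the two.
\end{definition}

\begin{definition}
An SQ oracle of precision $\tau$ for $(D_0,D_1)$ answers a measurable $h:\R^d\to[0,1]$ with two numbers, within $\tau$ of $\E_{D_0}h$ and $\E_{D_1}h$ respectively.
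\end{definition}

\begin{definition}
A distribution on $\R^d$ is $L$-generated if it is the law of $F(g)$, where $g\sim\gamma_{2d}$ and $F:\R^{2d}\to\R^d$ is $L$-Lipschitz.
\end{definition}

We use two standard facts about such a map $F$. The first is Gaussian concentration \cite[Theorem 5.6]{BLM13}: for every $1$-Lipschitz $\phi:\R^d\to\R$ and $t>0$,
\begin{equation}\label{eq:conc}
\Prb\big(\phi(F(g))\ge\E\phi(F(g))+t\big)\le e^{-t^2/(2L^2)}.
\end{equation}
The second concerns the orthogonal decomposition $F=\sum_{j\ge0}F_j$ by Hermite degree:
\begin{equation}\label{eq:hermite}
\sum_{j\ge1}j\,\E\|F_j(g)\|^2=\E\|\nabla F(g)\|_{\mathrm{Frob}}^2\le L^2d.
\end{equation}
The inequality holds because the Jacobian has rank at most $d$ and operator norm at most $L$.

\section{Robust learning with few samples}\label{sec:upper}

This section shows what can be learned in the model, and how strong a lower bound one can hope for.

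\subsection{Covering number bound for Lipschitz generators}

The covering bound of \cite{BPR18} grows with the number of weights in the generator. At scale $\sqrt d$ the Lipschitz constant alone is enough. The following lemma is proved in Appendix~\ref{app:cover}.

\begin{lemma}\label{lem:cover}
Fix $L\ge1$ and $\zeta\in(0,1)$. The $L$-Lipschitz maps $F:\R^{2d}\to\R^d$ with $\|\E F(g)\|\le L\sqrt d$ can be partitioned into $\exp(d^{O(L^2/\zeta^2)})$ groups, so that any $F,F'$ in the same group satisfy $\|F(g)-F'(g)\|\le\zeta\sqrt d$ with overwhelming probability.
\end{lemma}

\begin{theorem}\label{thm:upper}
Fix $L\ge1$ and $\zeta,\delta'\in(0,1)$, and let $\Psi\ge\zeta\sqrt d$. Let $\cD$ consist of all pairs of $L$-generated distributions, with means of norm at most $L\sqrt d$, that admit a $(\Psi,\delta)$-robust classifier. For large $d$, one can learn a $(\Psi-\zeta\sqrt d,\delta+\delta')$-robust classifier for an unknown pair in $\cD$
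\begin{enumerate}
\item[(i)] from $d^{O(L^2/\zeta^2)}$ samples, with probability at least $2/3$;
\item[(ii)] from $2^{O(d)}$ statistical queries of precision $2^{-O(d)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that two pairs can be coupled, class by class, so that the samples are within $\zeta\sqrt d$ except with probability $p$. By the triangle inequality, a $(\Psi,\delta)$-robust classifier for one pair is $(\Psi-\zeta\sqrt d,\delta+p)$-robust for the other.

(i) Sort the members of $\cD$ by the groups of their two generators. Keep a $(\Psi,\delta)$-robust classifier for one member of each nonempty part. Every pair in $\cD$ then has a $(\Psi-\zeta\sqrt d,\delta+e^{-\Omega(d)})$-robust classifier in this finite set $\mathcal F$. As in \cite[Theorem 3.1]{BPR18}, minimize the larger of the two empirical robust errors over $\mathcal F$. By Hoeffding's inequality and a union bound, $O(\log(2|\mathcal F|)/\delta'^2)$ samples estimate all these errors to within $\delta'/3$, which suffices.

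(ii) By \eqref{eq:hermite} each class has $\E\|X\|\le2L\sqrt d$. By \eqref{eq:conc} it has mass at most $e^{-d/2}$ outside the ball of radius $3L\sqrt d$. Partition this ball into $m=2^{O(d)}$ cells of diameter at most $\zeta\sqrt d$, and query the mass of every cell with precision $\delta'/(4m)$. Output a $(\Psi,\delta)$-robust classifier for any pair in $\cD$ that is consistent with the answers. Each class of that pair can be coupled with the true class so that both samples fall in the same cell, except with probability $\delta'/2+e^{-d/2}\le\delta'$.
\end{proof}

\subsection{The largest radius for isotropic classes}

Lipschitz constants and radii change under rescaling, so we fix the scale by asking for isotropic classes. Then \eqref{eq:hermite} forces $L\ge1$. The second bound below is an elementary relative of the stability theorem for the Poincar\'e inequality in \cite{CFP19}.

\begin{proposition}\label{prop:limit}
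If two isotropic $L$-generated distributions admit a $(\Psi,\delta)$-robust classifier, then
\[
(1-2\delta)\Psi^2\le\min\{1/2,\ 2(L^2-1)\}\cdot d.
\]
\end{proposition}

\begin{proof}
Under any coupling $(X_0,X_1)$ of the classes, both points are robustly classified with probability at least $1-2\delta$, and then they are more than $2\Psi$ apart. Hence $4(1-2\delta)\Psi^2\le\E\|X_0-X_1\|^2$. For the independent coupling the right side is $2d$.

For the second bound, write a generator as $F(g)=Mg+R(g)$, where $R$ collects the Hermite degrees at least $2$. Isotropy gives $MM^\top+\mathrm{Cov}(R)=I_d$. Taking traces and comparing with \eqref{eq:hermite} gives $\E\|R\|^2\le(L^2-1)d$. For an independent $g'\sim\gamma_d$, the vector $Z=Mg+\mathrm{Cov}(R)^{1/2}g'$ has law $\gamma_d$, and $\E\|F(g)-Z\|^2=2\E\|R\|^2$. Gluing the couplings of the two classes along $Z$ yields $\E\|X_0-X_1\|^2\le8(L^2-1)d$.
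\end{proof}

\section{Lower bound for the SQ model}\label{sec:lower}

For a pair $(D_0,D_1)$ on $\R^d$ and $\rho>0$, let $\tD_i$ be the law of $(i\rho,X)\in\R^{d+1}$ with $X\sim D_i$. Here is the main theorem.

\begin{theorem}\label{thm:main}
Let $0<\eta\le1/2$, and consider either of the settings
\begin{enumerate}
\item[(a)] $L=1+\eta$ and $\Psi=c_0\eta^4\sqrt d$, for a suitable absolute constant $c_0>0$;
\item[(b)] $\Psi=(1/\sqrt2-\eta)\sqrt d$, with a suitable $L$ depending only on $\eta$.
\end{enumerate}
There is $c=c(\eta)>0$ and, for all large $d$, a family of $2^{O(d)}$ pairs $(D_0,D_1)$ on $\R^d$ with the following properties for every $\rho>0$.
\begin{enumerate}
\item Each $D_i$, and hence each $\tD_i$, is $L$-generated. Any $\lfloor cd\rfloor$ coordinates of $X\sim D_i$ are independent standard Gaussians, and $\|X\|\le(1+\eta)\sqrt d$ with probability at least $1-2^{-cd}$.
\item From one sample of $\tD_0$ one can learn, with probability at least $1-2^{-cd}$, a $(\Psi,2^{-cd})$-robust classifier for $(\tD_0,\tD_1)$.
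\item A hyperplane separates $\tD_0$ from $\tD_1$ without error, and it can be learned in polynomial time.
\item Let a possibly randomized algorithm make at most $2^{cd}$ queries to $(\tD_0,\tD_1)$, for a random pair from the family. For some oracle of precision $2^{-cd}$, with probability at least $1-2^{-cd}$, its output has mean $(\rho/2)$-robust error at least $1/2-2^{-cd}$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:upper}(ii), the exponent in item 4 has the right order. By Proposition~\ref{prop:limit}, $1+\eta$ cannot be replaced by $1$ in (a), the radius in (a) must shrink with $\eta$, and $1/\sqrt2$ cannot be increased in (b).

The theorem also applies to $\ell_\infty$ perturbations. The classifier in item 2 is robust to $\ell_\infty$ radius $\Psi/\sqrt d=\Omega(1)$, and the attack behind item 4 moves a single coordinate by $\rho/2$.

\subsection{Hard family of distributions}

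We describe the construction here and prove its properties in Appendix~\ref{app:family}. The first ingredient is a sparse matrix of a classical kind \cite{Gal63,MST06}.

\begin{lemma}\label{lem:matrix}
For every $\alpha\in(0,1]$ there is $\beta>0$ such that, for all large $N$, some $W\in\F_2^{N\times k}$ satisfies:
\begin{enumerate}
\item[(W1)] $k\le\alpha N$, each row has three ones, and each column has at most $\Delta=\lceil6/\alpha\rceil$ ones;
\item[(W2)] every set of at most $\beta N$ rows is linearly independent.
\end{enumerate}
\end{lemma}

The second ingredient turns bits into real numbers.

\begin{definition}
Let $\Sigma=\F_2^r$ and $0<\lambda<1<\Lambda$. A channel with parameters $(r,\lambda,\Lambda,\kappa)$ is a family of densities $(p_\sigma)_{\sigma\in\Sigma}$ on $\R$, with distribution functions $P_\sigma$, such that
\[
2^{-r}\sum_{\sigma}p_\sigma=G,\qquad \lambda G\le p_\sigma\le\Lambda G,\qquad |P_\sigma-\Phi|\le\kappa G.
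\]
To transmit a word $b\in\Sigma^d$ is to draw $X\in\R^d$ with independent coordinates $X_j\sim p_{b_j}$.
\end{definition}

We extend the channel to soft inputs $y\in[-1,1]^r$, and define its monotone transport map, by
\[
P_y=\sum_{\sigma\in\Sigma}P_\sigma\prod_{l=1}^r\frac{1+(-1)^{\sigma_l}y_l}{2},\qquad T(y,t)=P_y^{-1}(\Phi(t)).
\]
For $t\sim\gamma_1$, the variable $T(y,t)$ has distribution function $P_y$.

\begin{lemma}\label{lem:transport}
For all $y,y'\in[-1,1]^r$ and $t,t'\in\R$,
\[
|T(y,t)-T(y',t')|\le\frac{\Lambda}{\lambda}|t-t'|+\frac{\kappa}{\lambda}\|y-y'\|_1.
\]
\end{lemma}

Now fix a channel, a rate $\alpha\le1/r$ and a noise level $\xi>0$. Put $N=rd$ and $A=6r/\xi$, and identify $\F_2^N$ with $\Sigma^d$. Let $W$ satisfy (W1), so that $k\le d$, and let $\cC$ be its column span. For a shift $v\in\F_2^N$, define $F_v:\R^k\times\R^d\to\R^d$ in three layers:
\begin{align*}
m_i&=\max\{-1,\min\{1,Ag_i\}\} &&(1\le i\le k),\\
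y_l&=(-1)^{v_l}\prod_{i:\,W_{li}=1}m_i &&(1\le l\le N),\\
F_v(g,t)_j&=T(y^{(j)},t_j) &&(1\le j\le d).
\end{align*}
Here $y^{(j)}$ is the $j$th group of $r$ entries of $y$. Each output coordinate depends on at most $3r+1$ inputs. Let $D^v$ be the law of $F_v(g,t)$ for a standard Gaussian input $(g,t)$.

\begin{lemma}\label{lem:generator}
\begin{enumerate}
\item[(i)] $F_v$ is Lipschitz with constant $(\Lambda+\kappa A\sqrt{3r\Delta})/\lambda$.
\item[(ii)] $D^v$ is the law obtained by transmitting $v+u+e$, where $u$ is uniform in $\cC$, and $e$ is independent of $u$ with a law that does not depend on $v$. The Hamming weight of $e$ satisfies $\E|e|\le\xi d/2$, and $|e|\le\xi d$ with overwhelming probability.
\end{enumerate}
\end{lemma}

Our pairs are $(D_0,D_1)=(D^{v_0},D^{v_1})$. For setting (a) we take $r=1$ and
\begin{equation}\label{eq:weak}
p_\sigma(x)=\big(1+(-1)^\sigma\theta\sin(\omega x)\big)G(x).
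\end{equation}
For setting (b) we cut $\R$ into $2^r$ intervals $I_\sigma$ of equal Gaussian mass and take
\begin{equation}\label{eq:strong}
p_\sigma(x)=\big(\lambda+(1-\lambda)2^r\mathbf 1\{x\in I_\sigma\}\big)G(x).
\end{equation}

\begin{lemma}\label{lem:robust}
In either setting of Theorem~\ref{thm:main}, the channel, $\alpha$ and $\xi$ can be chosen, depending only on $\eta$, so that the following holds. Suppose $W$ satisfies (W1) and any $r$ of its rows are independent. Then every $F_v$ is $L$-Lipschitz. Moreover, all but an $e^{-\Omega(d)}$ fraction of the pairs $(v_0,v_1)$ are \emph{good}, in this sense: a fixed rule, which knows $W$ but not the shifts, turns one sample of $D^{v_0}$ into a classifier that with overwhelming probability is $(\Psi,e^{-\Omega(d)})$-robust for $(D^{v_0},D^{v_1})$.
\end{lemma}

\subsection[SQ lower bound for learning a classifier]{SQ lower bound for learning a classifier for $D^{v_0}$ and $D^{v_1}$}

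Although the two classes are far apart, a fixed query almost never tells either of them from a Gaussian. This is where (W2) is needed. The proof is in Appendix~\ref{app:sq}.

\begin{lemma}\label{lem:variance}
If $W$ satisfies (W1) and (W2), then for every $h:\R^d\to[0,1]$ and uniform $v\in\F_2^N$,
\[
\E_v\big(\E_{D^v}h-\E_{\gamma_d}h\big)^2\le(1-\lambda)^{2\beta d}.
\]
\end{lemma}

\subsection{Making the task easy to learn non-robustly}

The extra coordinate of $\tD_i$ is a device from \cite{BPR18}. It reveals the label, but a perturbation of size $\rho/2$ erases it. The next lemma, also proved in Appendix~\ref{app:sq}, shows that it does not help a robust learner.

\begin{lemma}\label{lem:sq}
Let $\tau\in(0,1)$, and let $(D_0,D_1)$ be a random pair with $\E(\E_{D_i}h-\E_{\gamma_d}h)^2\le\tau^4$ for both $i$ and all $h:\R^d\to[0,1]$. For every algorithm making at most $1/\tau$ queries to $(\tD_0,\tD_1)$, there is an oracle of precision $\tau$ under which, with probability at least $1-4\tau$, the output has mean $(\rho/2)$-robust error at least $1/2-\tau$.
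\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the parameters from Lemma~\ref{lem:robust} and $W$ from Lemma~\ref{lem:matrix}. The family is indexed by the good pairs $(v_0,v_1)$, of which there are at most $4^{rd}$, and a random member is given by a uniform good pair.

The Lipschitz bound is part of Lemma~\ref{lem:robust}. By (W2), any $\lfloor\beta d\rfloor$ symbols of a uniform $u\in\cC$ are independent and uniform, and so are those of $v+u+e$. A uniform symbol is transmitted as a standard Gaussian, which proves the claim on coordinates. In particular $\E\|X\|\le\sqrt d$, and \eqref{eq:conc} completes item 1.

For item 2, ignore the first coordinate and apply Lemma~\ref{lem:robust}. For item 3, threshold the first coordinate at $\rho/2$.

A uniform pair of shifts is good with probability at least $1/2$, so conditioning on this event at most doubles the bound of Lemma~\ref{lem:variance}. Apply Lemma~\ref{lem:sq} with $\tau^4=2(1-\lambda)^{2\beta d}$. Item 4 follows once $c$ is small enough that $4\tau\le2^{-cd}$.
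\end{proof}

\subsection{Efficient classifiers, and hardness beyond the SQ model}

We give two complements, both proved in Appendix~\ref{app:sq}. As \cite{BLPR18,DNV19} point out, a robust classifier that is hard to learn may also be hard to evaluate. The first complement separates these two difficulties.

\begin{theorem}\label{thm:efficient}
In either setting of Theorem~\ref{thm:main}, there is a family of pairs of isotropic $L$-generated distributions such that every pair has a $(\Psi,e^{-\Omega(d)})$-robust classifier computable in polynomial time, and a $(\Psi,0.01)$-robust one can be learned from $O(d\log d)$ samples. Items 3 and 4 of Theorem~\ref{thm:main} hold for this family with $c\log^2d$ in place of $cd$.
\end{theorem}

The second complement uses the sparse parity with noise assumption, which goes back to \cite{Fei02,Ale03}.

\begin{assumption}\label{ass}
Fix any $\alpha',\nu\in(0,1/2]$. Let $W_0\in\F_2^{N\times\lfloor\alpha'N\rfloor}$ have independent uniform rows of weight three. Let $s$ be uniform, and let $n$ have independent Bernoulli$(\nu)$ entries. Every randomized polynomial-time algorithm distinguishes $(W_0,W_0s+n)$ from $(W_0,\text{uniform})$ with advantage $o(1)$.
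\end{assumption}

Below, a polynomial-time learner outputs a circuit, both read real numbers to polynomially many bits, and $\eta,\rho$ are fixed rationals.

\begin{theorem}\label{thm:crypto}
Draw $W$ as in the proof of Lemma~\ref{lem:matrix}, and $v_0,v_1$ uniformly. With probability $1-o(1)$, the resulting pair satisfies items 1--3 of Theorem~\ref{thm:main}. Under Assumption~\ref{ass}, the output of every polynomial-time learner has expected mean $(\rho/2)$-robust error at least $1/2-o(1)$ on $(\tD_0,\tD_1)$, even if the learner is given $W$, $v_0$ and $v_1$ along with its samples.
\end{theorem}

\section{Conclusion and future directions}

Robust learning can be exponentially hard even when the classes are $\Omega(\sqrt d)$ apart and each is as concentrated as a Gaussian, up to a factor $1+\eta$. Assuming a Lipschitz generative model thus removes the statistical obstacle to robustness at this scale, but leaves the computational one in place. Three questions remain.
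\begin{enumerate}
\item For $L=1+\eta$, the largest radius of a hard isotropic task lies between the orders $\eta^4\sqrt d$ and $\eta^{1/2}\sqrt d$. What is the right power of $\eta$?
\item Can one task with $L=O(1)$ and radius $\Omega(\sqrt d)$ have both an efficient robust classifier and exponential hardness, preferably against all algorithms?
\item Our generators hide their seed. Does hardness at radius $\Omega(\sqrt d)$ persist for bi-Lipschitz generators?
\end{enumerate}

\appendix

\section{Proofs of properties of the hard distributions}\label{app:family}

\subsection{The matrix and the generator}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
Let $k_0=\lfloor\alpha N/2\rfloor$, and let $W_0\in\F_2^{N\times k_0}$ have independent uniform rows of weight three. Fix $t\le k_0/3$ rows and reveal their $3t$ column indices one at a time. Given the past, an index repeats an earlier one with probability at most $3t/k_0$. If the rows sum to zero, at least $3t/2$ indices are repeats. So the probability that some $t$ rows sum to zero is at most
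\[
\binom Nt2^{3t}\Big(\frac{3t}{k_0}\Big)^{3t/2}\le\Big(8e\,(3N/k_0)^{3/2}\sqrt{t/N}\Big)^t.
\]
For a small enough $\beta=\beta(\alpha)$, this is at most $2^{-t}$ for all $1\le t\le\beta N$. It also tends to $0$ for each fixed $t$. By dominated convergence, $W_0$ satisfies (W2) with probability $1-o(1)$.

To get $W$, split each column of $W_0$, of weight $w$ say, into $\lceil w/\Delta\rceil$ columns of weight at most $\Delta$ with disjoint supports. Row weights do not change, and the number of columns is at most $k_0+3N/\Delta\le\alpha N$. The column span of $W$ contains that of $W_0$, so every dependency among rows of $W$ is also one among rows of $W_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
The density $p_y$ of $P_y$ is a convex combination of the $p_\sigma$, so $\lambda G\le p_y\le\Lambda G$. In particular $P_y\le\Lambda\Phi$ and $1-P_y\le\Lambda(1-\Phi)$.

We first vary $t$. The function $J=G\circ\Phi^{-1}$ satisfies $J''=-1/J$, so it is concave on $[0,1]$, and it vanishes at both ends. Hence $J(s)/s$ is nonincreasing and $J(s)/(1-s)$ is nondecreasing. Use the first fact if $P_y(x)\ge\Phi(x)$ and the second otherwise. In both cases
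\[
J(P_y(x))\le\Lambda J(\Phi(x))=\Lambda G(x).
\]
The inverse of $T(y,\cdot)$ is the locally Lipschitz function $\Phi^{-1}\circ P_y$. Its derivative is $p_y/J(P_y)\ge\lambda/\Lambda$ almost everywhere, so $T(y,\cdot)$ is $(\Lambda/\lambda)$-Lipschitz.

Next we vary $y$. The derivative of $P_y(x)$ in $y_l$ is half the difference of two convex combinations of the values $P_\sigma(x)$. Its absolute value is thus at most $\kappa G(x)$. Let $x=T(y,t)$ and $x'=T(y',t)$, so that $P_y(x)=P_{y'}(x')$. Then
\[
\lambda|\Phi(x')-\Phi(x)|\le|P_{y'}(x')-P_{y'}(x)|=|P_y(x)-P_{y'}(x)|\le\kappa G(x)\|y-y'\|_1.
\]
As $y'\to y$, this gives $x'\to x$ and $\limsup|x'-x|/\|y-y'\|_1\le\kappa/\lambda$. Since this holds at every point of the convex set $[-1,1]^r$, the map $T(\cdot,t)$ is $(\kappa/\lambda)$-Lipschitz for $\|\cdot\|_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generator}]
(i) Compare inputs $(g,t)$ and $(g',t')$. Each $y_l$ is, up to sign, a product of three numbers in $[-1,1]$, so $|y_l-y'_l|^2\le3\sum_{i:W_{li}=1}|m_i-m'_i|^2$. Summing over $l$ gives $\|y-y'\|\le A\sqrt{3\Delta}\,\|g-g'\|$. Lemma~\ref{lem:transport} and the bound $\|\cdot\|_1\le\sqrt r\|\cdot\|$ on $\R^r$ now give
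\[
\|F_v(g,t)-F_v(g',t')\|\le\frac\Lambda\lambda\|t-t'\|+\frac{\kappa A\sqrt{3r\Delta}}{\lambda}\|g-g'\|.
\]

(ii) Given $g$, the coordinates of $F_v(g,t)$ are independent, with distribution functions $P_{y^{(j)}}$. By the definition of $P_y$, the same law arises if we draw independent bits $b_l$ with $\E(-1)^{b_l}=y_l$ and transmit $b$. Write $g_i=(-1)^{s_i}|g_i|$, and put $u=Ws$ and $e=b+v+u$. The vector $s$ is uniform and independent of the magnitudes $|g_i|$. Given $g$, the bits $e_l$ are independent, with
\[
\E(-1)^{e_l}=\prod_{i:\,W_{li}=1}|m_i|.
\]
This depends only on the magnitudes. So $e$ is independent of $u$, and its law does not depend on $v$.

If the three entries $g_i$ used by row $l$ all satisfy $|g_i|\ge1/A$, then $e_l=0$. Hence $|e|\le\sum_iw_i\mathbf 1\{|g_i|<1/A\}$, where $w_i\le\Delta$ is the weight of column $i$. Since $\Prb(|g_i|<1/A)\le1/A$, this sum has mean at most $3N/A=\xi d/2$. It has at most $d$ independent bounded terms, so Hoeffding's inequality finishes the proof.
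\end{proof}

\subsection[Proof of the robustness lemma]{Proof of Lemma~\ref{lem:robust}}

Let $X'\sim D^{v_0}$ be the training sample and $X\sim D^{v_i}$ an independent test point. By Lemma~\ref{lem:generator}, they arise by transmitting words
\[
b'=v_0+u'+e'\qquad\text{and}\qquad b=v_i+u+e.
\]
It is enough to show that the classifier built from $X'$ is correct on the ball of radius $\Psi$ around $X$, with overwhelming probability over $(X,X')$. Indeed, if this fails with probability $p$, then by Markov's inequality the robust error on class $i$ exceeds $\sqrt p$ with probability at most $\sqrt p$ over $X'$.

\paragraph{Setting (a).} Use the channel \eqref{eq:weak} with
\[
\theta=\eta/4,\qquad \xi=1/40,\qquad \alpha=(\theta/3)^4/200,\qquad \omega=2A\sqrt{3\Delta}.
\]
Thus $A=240$, and $\omega$ is at least $1$ and at most an absolute constant times $\theta^{-2}$. We can take $\lambda=1-\theta$ and $\Lambda=1+\theta$. Since $G$ increases on $(-\infty,0]$, integration by parts gives
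\[
\Big|\int_{-\infty}^x\sin(\omega s)G(s)\,ds\Big|\le\frac{2G(x)}{\omega}
\]
for $x\le0$. Both sides are even in $x$, so we can take $\kappa=2\theta/\omega$. The Lipschitz constant in Lemma~\ref{lem:generator} is then $(1+2\theta)/(1-\theta)\le1+\eta$.

We show that $(v_0,v_1)$ is good whenever
\begin{equation}\label{eq:gooda}
\frac1d\sum_{j=1}^d(-1)^{(v_0+v_1+w)_j}\le0.1\qquad\text{for all }w\in\cC.
\end{equation}
By Hoeffding's inequality, a uniform pair violates \eqref{eq:gooda} with probability at most $2^{\alpha d}e^{-d/200}=e^{-\Omega(d)}$.

Under $p_\sigma$, the mean of $\sin(\omega x)$ is $(-1)^\sigma\mu$, where $\mu=\theta(1-e^{-2\omega^2})/2\ge\theta/3$. Define
\[
S_w(x)=\frac1d\sum_{j=1}^d(-1)^{w_j}\sin(\omega x_j)\sin(\omega X'_j),\qquad S(x)=\max_{w\in\cC}S_w(x).
\]
The classifier outputs $0$ exactly when $S(x)\ge0.55\mu^2$.

Condition on $u,u',e,e'$ with $|e|,|e'|\le\xi d$, which holds with overwhelming probability. Then $S_w(X)$ is an average of $d$ independent terms in $[-1,1]$, with mean
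\[
\frac{\mu^2}{d}\sum_{j=1}^d(-1)^{(w+b+b')_j}.
\]
If $i=0$, the choice $w=u+u'$ makes this mean at least $(1-4\xi)\mu^2=0.9\mu^2$. If $i=1$, then by \eqref{eq:gooda} it is at most $(0.1+4\xi)\mu^2=0.2\mu^2$ for every $w\in\cC$. The probability that some $S_w(X)$ deviates from its mean by more than $0.1\mu^2$ is at most
\[
2^{\alpha d}\cdot2e^{-\mu^4d/200}\le2(2/e)^{\alpha d}.
\]
So with overwhelming probability $S(X)\ge0.8\mu^2$ if $i=0$, and $S(X)\le0.3\mu^2$ if $i=1$. The function $S$ is $(\omega/\sqrt d)$-Lipschitz. The classifier is therefore correct up to radius $0.2\mu^2\sqrt d/\omega\ge c_0\eta^4\sqrt d$.

\paragraph{Setting (b).} Let $\zeta=\eta/7$ and $Z\sim\gamma_1$. Let $Q(x)\in\Sigma$ label the interval containing $x$, and put $z_\sigma=\E[Z\mid Z\in I_\sigma]$. As $r$ grows, the partitions refine one another and generate the Borel sets. By martingale convergence we can fix $r\ge1$ with $\E(Z-z_{Q(Z)})^2\le\zeta^2$. For uniform $\sigma$ we then have $\E z_\sigma=0$ and $1-\zeta^2\le\E z_\sigma^2\le1$. Let $B=\max_\sigma|z_\sigma|$. Use the channel \eqref{eq:strong}, with positive rationals
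\[
\lambda=\xi\le\frac{\zeta^2}{12(1+B^2)},\qquad \alpha\le\min\Big\{\frac1r,\frac{\zeta^2}{4rB^4}\Big\}.
\]
We can take $\Lambda=2^r$. We can also take $\kappa=2^{r+1}$, because $|P_\sigma-\Phi|\le2^r\min\{\Phi,1-\Phi\}\le2^{r+1}G$. Let $L$ be the resulting constant in Lemma~\ref{lem:generator}. It depends only on $\eta$.

For a word $a\in\Sigma^d$ put $z(a)=(z_{a_1},\dots,z_{a_d})$, and let $M_v=\{z(v+w):w\in\cC\}$. We show that $(v_0,v_1)$ is good whenever
\begin{equation}\label{eq:goodb}
\dist(M_{v_0},M_{v_1})\ge(1-\zeta)\sqrt{2d}.
\end{equation}
For fixed $w,w'\in\cC$ and uniform shifts, $\|z(v_0+w)-z(v_1+w')\|^2$ is a sum of $d$ independent terms in $[0,4B^2]$. Each has mean at least $2(1-\zeta^2)\ge2(1-\zeta)^2+2\zeta$. By Hoeffding's inequality and a union bound, \eqref{eq:goodb} fails with probability at most $4^{\alpha rd}\exp(-\zeta^2d/(2B^4))=e^{-\Omega(d)}$.

We first locate the test point. Each symbol of $b$ is uniform, since any $r$ rows of $W$ are independent. So $(X_j,b_j)$ is distributed as $(Z,Q(Z))$ with probability $1-\lambda$, and as an independent pair otherwise. Hence
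\[
\E\|X-z(b)\|^2\le(\zeta^2+2\lambda)d\le2\zeta^2d,\qquad \E\|z(b)-z(v_i+u)\|^2\le4B^2\,\E|e|\le\zeta^2d.
\]
Thus $\E\,\dist(X,M_{v_i})\le(\sqrt2+1)\zeta\sqrt d$. By \eqref{eq:conc}, $\dist(X,M_{v_i})\le3\zeta\sqrt d$ with overwhelming probability.

Next, round the training sample to $\hat v=(Q(X'_1),\dots,Q(X'_d))$. Given $b'$, the events $\hat v_j\ne b'_j$ are independent and have probability at most $\lambda$. So with overwhelming probability $\hat v$ differs from $v_0+u'$ in at most $2\lambda d+\xi d=3\lambda d$ symbols. The same then holds for $\hat v+w$ and $v_0+u'+w$, for every $w\in\cC$. It follows that $M_{\hat v}$ and $M_{v_0}$ are within Hausdorff distance $2B\sqrt{3\lambda d}\le\zeta\sqrt d$.

Combining these facts with \eqref{eq:goodb}, with overwhelming probability
\[
\dist(X,M_{\hat v})\le4\zeta\sqrt d\quad\text{if }i=0,\qquad \dist(X,M_{\hat v})\ge(\sqrt2-6\zeta)\sqrt d\quad\text{if }i=1.
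\]
The classifier outputs $0$ exactly when $\dist(x,M_{\hat v})\le\sqrt{d/2}$. It is correct up to radius $(1/\sqrt2-7\zeta)\sqrt d=\Psi$. \qed

\section{SQ lower bound}\label{app:sq}

\subsection{A single query}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Write $p_\sigma=\lambda G+(1-\lambda)p'_\sigma$. The $p'_\sigma$ are densities, and their average is $G$. Let $n\in\Sigma^d$ have independent symbols, each uniform with probability $\lambda$ and zero otherwise. Transmitting $b$ through $p$ gives the same law as transmitting $b+n$ through $p'$.

Let $H(b)\in[0,1]$ be the mean of $h$ when $b$ is transmitted through $p'$. By Lemma~\ref{lem:generator},
\[
\phi(v):=\E_{D^v}h=\E\,H(v+u+e+n).
\]
For $a\in\F_2^N$, let $\wt(a)$ be its number of nonzero symbols. The Fourier coefficients of $\phi$ are
\[
\hat\phi(a)=\hat H(a)\cdot\mathbf 1\{a\in\cC^\perp\}\cdot\E(-1)^{\langle a,e\rangle}\cdot(1-\lambda)^{\wt(a)}.
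\]
In particular $\hat\phi(0)=\hat H(0)=\E_{\gamma_d}h$. Parseval's identity gives
\begin{equation}\label{eq:parseval}
\E_v\big(\E_{D^v}h-\E_{\gamma_d}h\big)^2\le\sum_{a\in\cC^\perp\setminus\{0\}}\hat H(a)^2(1-\lambda)^{2\wt(a)}.
\end{equation}
So far we have used only (W1). By (W2), a nonzero $a\in\cC^\perp$ has more than $\beta N$ nonzero bits, so $\wt(a)>\beta d$. Finally, $\sum_a\hat H(a)^2\le1$.
\end{proof}

\subsection{Adaptive queries}

\begin{proof}[Proof of Lemma~\ref{lem:sq}]
Call $(\E_{\gamma_d}h(0,\cdot),\E_{\gamma_d}h(\rho,\cdot))$ the reference answer to a query $h$ on $\R^{d+1}$. The oracle gives the reference answer whenever it is legal, and the exact answer otherwise.

Fix the coins of the algorithm and run it on reference answers. This produces queries $h_1,\dots,h_q$, with $q\le1/\tau$, and a classifier $f$, none of which depend on the pair. Put $f^*=f(\rho/2,\cdot)$. For each class $i$, apply Chebyshev's inequality to $f^*$ and to the functions $h_j(i\rho,\cdot)$. Except with probability $2(q+1)\tau^2\le4\tau$, all their means under $D_i$ are within $\tau$ of their Gaussian means.

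In that event every reference answer is legal, so the algorithm outputs $f$. An adversary who sets the first coordinate to $\rho/2$ causes mean error
\[
\tfrac12\big(\E_{D_0}f^*+1-\E_{D_1}f^*\big)\ge\tfrac12-\tau.\qedhere
\]
\end{proof}

\subsection{Efficient robust classifiers}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Take the parameters from Lemma~\ref{lem:robust}, and let $\ell=\lceil\log_2d\rceil$. Partition the $d$ symbol positions into blocks of sizes between $\ell$ and $2\ell$. On each block use a matrix from Lemma~\ref{lem:matrix}, and form the block-diagonal matrix. Then permute the symbol positions by a uniform permutation $\pi$. Call the resulting matrix $W_\pi$ and its column span $\cC_\pi$.

This matrix satisfies (W1), and every set of at most $\beta r\ell$ of its rows is independent. So for large $d$ the distributions $D^v$ are isotropic and Lemma~\ref{lem:robust} applies. The family is indexed by the triples $(\pi,v_0,v_1)$ with $(v_0,v_1)$ good for $W_\pi$.

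For each triple, fix a training sample for which the rule of Lemma~\ref{lem:robust} succeeds. The resulting classifier evaluates either $S(x)$ or $\dist(x,M_{\hat v})^2$. Each of these optimizes a sum over coordinates as $w$ ranges over $\cC_\pi$. The optimization splits over the blocks, and a block has at most $2^{2\ell}=O(d^2)$ codewords. The thresholds in Appendix~\ref{app:family} leave slack for rounding errors, so the classifier runs in polynomial time. There are at most $d!\,4^{rd}$ such classifiers. Empirical risk minimization, as in Theorem~\ref{thm:upper}, therefore needs $O(d\log d)$ samples.

The function $H$ in \eqref{eq:parseval} does not depend on $\pi$. Averaging that inequality over $\pi$ gives
\[
\E_{\pi,v}\big(\E_{D^v}h-\E_{\gamma_d}h\big)^2\le\max_{a\ne0}\ (1-\lambda)^{2\wt(a)}\,\Prb_\pi(a\in\cC_\pi^\perp).
\]
If $\wt(a)\ge\ell^2$, the first factor is $2^{-\Omega(\ell^2)}$. Suppose instead that $\wt(a)<\ell^2$. For a nonzero $a$ to lie in $\cC_\pi^\perp$, some block must contain at least $j=\lceil\beta\ell\rceil$ of its nonzero symbols. A given set of $j$ positions is sent by $\pi$ into the support of $a$ with probability at most $(\ell^2/d)^j$. A union bound over blocks and their subsets gives
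\[
\Prb_\pi(a\in\cC_\pi^\perp)\le d\,2^{2\ell}(\ell^2/d)^{\beta\ell}=2^{-\Omega(\ell^2)}.
\]
Conditioning on goodness at most doubles the second moment. Lemma~\ref{lem:sq} with $\tau=2^{-\Omega(\log^2d)}$ proves item 4, and item 3 holds as before.
\end{proof}

\subsection{Reduction from sparse parity with noise}

\begin{proof}[Proof of Theorem~\ref{thm:crypto}]
With probability $1-o(1)$, the matrix satisfies (W2) and the shifts are good. This proves the first claim.

Let $p'$ and $n$ be as in the proof of Lemma~\ref{lem:variance}. We claim that, for a small rational $\nu>0$, $n$ is distributed as a sum $n_1+n_2$ of independent words, where $n_1$ has independent Bernoulli$(\nu)$ bits and $n_2$ has i.i.d.\ symbols. To define the law of a symbol of $n_2$, take the law of a symbol of $n$ and divide its Fourier coefficient at each $a\in\F_2^r$ by $(1-2\nu)^{|a|}$. The result has total mass $1$, depends continuously on $\nu$, and is strictly positive at $\nu=0$. So it is a probability distribution for small $\nu$, which proves the claim.

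Now let $(W_0,y)$ be an instance of Assumption~\ref{ass} with $N=rd$ and $\alpha'=\alpha/2$. The distinguisher proceeds as follows.
\begin{enumerate}
\item Split the columns of $W_0$ to get $W$, and draw $v_0,v_1$ uniformly.
\item Generate training samples and run the learner, obtaining $f$. This step does not use $y$.
\item Draw a uniform bit $i$ and fresh $u,e,n_2$. Transmit $v_i+y+u+e+n_2$ through $p'$, obtaining $X$.
\item Accept if $f(\rho/2,X)=i$.
\end{enumerate}
Only Gaussians and finitely many explicit one-dimensional distributions are sampled. This can be done to polynomially many bits in polynomial time, with negligible error.

If $y$ is uniform, then $X\sim\gamma_d$ is independent of $i$ and $f$, and the test accepts with probability $1/2$. If $y=W_0s+n_1$, then $W_0s+u$ is uniform in $\cC$, because $\cC$ contains the columns of $W_0$. So $X$ is a fresh sample of $D^{v_i}$. The test then accepts with probability at least one minus the expected mean $(\rho/2)$-robust error of $f$. By Assumption~\ref{ass}, that error is at least $1/2-o(1)$.
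\end{proof}

\section{Bound on the covering number of Lipschitz generators}\label{app:cover}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $t=\lceil100L^2/\zeta^2\rceil$ and $F_{\le t}=F_0+\dots+F_t$. By \eqref{eq:hermite} and the bound on the mean,
\[
\|F-F_{\le t}\|_{L^2}\le0.1\,\zeta\sqrt d,\qquad \|F_{\le t}\|_{L^2}\le2L\sqrt d.
\]
Polynomial maps $\R^{2d}\to\R^d$ of degree at most $t$ form a Euclidean space of dimension $K\le d(2d+1)^t$. By the usual volume bound, its ball of radius $2L\sqrt d$ can be partitioned into at most $(1+30L/\zeta)^K=\exp(d^{O(L^2/\zeta^2)})$ sets of diameter at most $0.3\,\zeta\sqrt d$. Group the maps $F$ by the set that contains $F_{\le t}$.

Two maps in one group are within $\zeta\sqrt d/2$ in $L^2$, and their difference is $2L$-Lipschitz. By \eqref{eq:conc},
\[
\Prb\big(\|F(g)-F'(g)\|>\zeta\sqrt d\big)\le\exp\big(-\zeta^2d/(32L^2)\big).\qedhere
\]
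\end{proof}

\end{document}
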